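# Exact conditions and rates for the asymptotic normality of relative entropy in multivariate density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the relative entropy error of Barron's modified histogram, built from $n$ observations and $1/h$ cells of equal probability under a reference density $g$, for any density $f$ with $D(f,g)<\infty$. With an explicit normalization, we prove a Berry–Esseen bound for the centered error and a necessary and sufficient condition for a standard normal limit. Neither result restricts $h$, the shape of the cells or the support of $f$. When $nh$ exceeds an absolute constant, we determine the Kolmogorov distance to the normal law up to absolute constants; it lies between $c\sqrt h$ and $C\sqrt h\,e^{D(f,g)/2}$. A one-term Edgeworth expansion holds if $h\to0$, $nh$ stays away from zero and $D(f,g)$ stays bounded.

## I Introduction

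The relative entropy $D(f,f_n)=\int f\ln(f/f_n)$ is the excess logarithmic loss incurred by using an estimate $f_n$ in place of the true density $f$. It is a random variable, and tests or confidence statements based on it require an approximation to its law.

For the estimate of Barron (1988), which uses $1/h_n$ cells of equal probability under a reference law $\nu$ with density $g$, Berlinet, Györfi and van der Meulen (1997) obtained

$$n\sqrt{2h_n}\,[D(f,f_n)-ED(f,f_n)]\xrightarrow{\mathcal D}\mathcal N(0,\nu(S_\mu)),\qquad S_\mu=\{f>0\}.\tag{1}$$

They work with rectangular cells and assume $D(f,g)<\infty$, $h_n\to0$, $nh_n\to\infty$ and $\nu(\bar S_\mu\setminus S_\mu)=0$. They give no bound on the error of this approximation.

Our purpose is to find out exactly when the normal approximation holds and how accurate it is. We keep the assumption $D(f,g)<\infty$ and replace the limiting variance by an explicit finite-sample one. Theorem 1 gives a Berry–Esseen bound, valid for every number of cells, which tends to zero if and only if the limit is standard normal. Theorem 2 shows that, for large $nh_n$, the error has exact order $K^{-1/2}$, where $K$ is comparable to the expected number of nonempty cells. Theorem 3 is an Edgeworth expansion. For shrinking cells and under the hypotheses of (1), it shows that the Kolmogorov distance is asymptotic to $\frac13\sqrt{h_n/(\pi\nu(S_\mu))}$.

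## II Relative entropy of the modified histogram

Let $\mu$ and $\nu$ be probability measures on $\mathbb R^d$ with densities $f$ and $g$. Throughout, $D(f,g)<\infty$ and $X_1,\dots,X_n$, $n\ge2$, are i.i.d. with law $\mu$. Let $A_{n1},\dots,A_{nm}$ be any Borel partition with $\nu(A_{nj})=h=1/m$, and let $N_j$ be the number of observations in $A_{nj}$. We often drop the index $n$. Barron's estimate is

$$f_n(x)=\frac{N_j+1}{nh+1}\,g(x),\qquad x\in A_{nj}.$$

With $p_j=\mu(A_{nj})$ and $\ell(k)=\ln(1+k)$,

$$D(f,f_n)=D(f,g)+\ln(nh+1)-\sum_jp_j\ell(N_j).\tag{2}$$

Sums and products over $j$ always run over the cells with $p_j>0$.

Consistency of $f_n$ was proved by Barron, Györfi and van der Meulen (1992). Vajda and van der Meulen (1998) gave an analogue of (1) for the $\chi^2$ error of regular densities, and Berlinet (1999) surveys the methods. Up to a nonrandom term, (2) is the loss of Laplace's add-one estimate of $(p_j)$. For that loss, Canonne, Sun and Suresh (2023) and Mourtada (2025) proved deviation inequalities, and Shang (2026) found the order of the expectation.

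**Remark 1.** The closest general results concern sums of functions of multinomial counts. Morris (1975) proved central limit theorems under conditions that include $\max p_j\to0$. Remainder estimates were given by Quine and Robinson (1984), by Mirakhmedov, Jammalamadaka and Mohamed (2014), who also derived Edgeworth expansions, and by Chen, Röllin and Xia (2021). The most recent bound we know of is Theorem 3.2 of Mirakhmedov (2026).

Such bounds can have the right order when the $p_j$ are nearly equal. However, the last one contains a term at least as large as $\sum p_j^{3/2}$, which finite relative entropy controls poorly. Let $g$ be uniform on $(0,1)$, let $\mu((0,x])=(1-\ln x)^{-2}$, and let the cells be intervals. Then $D(f,g)<\infty$ and $\sum p_j^{3/2}\ge(1+\ln m)^{-3}$, whereas Theorem 2 gives the rate $m^{-1/2}$ for $m\le n$.

We now define the normalization. Let $\xi$ be Poisson with mean $\lambda>0$, and write $\bar\xi=\xi-\lambda$, $\alpha=\min(\lambda,1)$ and $\nabla F(k)=F(k+1)-F(k)$. The monic Charlier polynomials $P_1=\bar\xi$, $P_2=\bar\xi^2-\xi,\dots$ satisfy the classical identities

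$$E\,P_r(\xi)F(\xi)=\lambda^rE\nabla^rF(\xi),\qquad EP_r(\xi)^2=r!\,\lambda^r.\tag{3}$$

Put

$$b=\lambda E\nabla\ell(\xi),\qquad R(k)=b(k-\lambda)-\lambda[\ell(k)-E\ell(\xi)],\qquad\rho=ER(\xi)^2.$$

By (3), $R=R(\xi)$ is the residual of $-\lambda\ell(\xi)$ after linear regression on $\xi$, so $ER=ER\bar\xi=0$.

A subscript $j$ refers to $\lambda_j=np_j$, and the $\xi_j$ are independent. Let

$$\gamma=\sum p_jb_j,\qquad\delta_j=\gamma-b_j,\qquad Y_j=\delta_j\bar\xi_j+R_j.$$

Then $\sum\lambda_j\delta_j=0$, and $Y_j$ is the centered version of $\gamma\xi_j-\lambda_j\ell(\xi_j)$. This regression correction is the one used by Morris (1975). Define

$$s_n^2=\sum EY_j^2=\sum(\lambda_j\delta_j^2+\rho_j),\qquad\kappa_n=\sum EY_j^3,\qquad K_n=\sum\alpha_j.$$

We have $1\le K\le\min(m,n)$, and the expected number of nonempty cells lies between $(1-e^{-1})K$ and $K$. Finally, with $\chi(y)=\min(y^2,|y|^3)$, let

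$$L_n=\sum_j\left\{\lambda_j\chi(\delta_j/s_n)+\alpha_j^2\chi(\alpha_j/s_n)\right\}.$$

This is modelled on the truncated Lyapunov ratio of Osipov (1966). We use freely the inequalities $\chi(y+z)\le8\chi(y)+8\chi(z)$, $\chi(ay)\le a^2\max(1,|a|)\chi(y)$ and, for $0<\eta\le1$, $y^2\le\eta^2+\chi(y)/\eta$.

The letters $c,C$ denote positive constants, absolute unless otherwise indicated, and $\asymp$ means equality up to such constants. The variable $Z$ is standard normal with distribution function $\Phi$, and is independent of everything else. All lemmas are proved in Section IV.

**Lemma 1.**

(a) *$\lambda/(\lambda+2)\le b\le\alpha$, and hence $\lambda(1-b)\le2\alpha$.*

(b) *$\rho\asymp\alpha^4$, and $E|R|^q|\bar\xi|^r\le C_{q,r}\,\alpha^{q+2}(1+\lambda)^{r/2}$ for integers $q\ge1$, $r\ge0$. In particular $E|R|^q|\bar\xi|\le C_q\sqrt{\alpha\lambda}$ and $E|R|^q\bar\xi^2\le C_q\alpha^2\lambda$.*

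(c) *$\|R-P_2/(2\lambda)\|_q\le C_q\lambda^{-1/2}$ for $\lambda\ge1$ and $q\ge2$. Hence $(\bar\xi/\sqrt\lambda,R)\to(Z,(Z^2-1)/2)$ in law and with all moments as $\lambda\to\infty$.*

**Lemma 2.** *Let $H=\{j:\lambda_j>1\}$.*

(a) *$c\gamma^3K\le s^2\le CK$, $\ \gamma\ge1-2K/n$ and $\gamma\ge n/(n+2m)$.*

(b) *$K\ge\min(m,n)\,e^{-1-D(f,g)}$.*

(c) *$cn^{-1/2}\le L\le C\min(1,\max_j\alpha_j/s)$.*

(d) *$\sum_{j\in H}(p_j+EY_j^2/s^2)\le CsL$ and $\sum_j\alpha_j^2(p_j+\lambda_j\delta_j^2/s^2)\le CsL$.*

## III Normal approximation of the relative entropy

Put

$$W_n=\frac n{s_n}[D(f,f_n)-ED(f,f_n)],\qquad\Delta_n=\sup_x|P(W_n\le x)-\Phi(x)|.$$

In the three theorems, $f$, $g$ and $d$ may depend on $n$.

**Theorem 1.** *Let $D(f,g)<\infty$ and let $m_n\ge1$ be arbitrary. Then*

$$\Delta_n\le CL_n\qquad\text{and}\qquad|\mathrm{Var}\,W_n-1|\le CL_n.$$

*Moreover, $W_n\xrightarrow{\mathcal D}\mathcal N(0,1)$ if and only if $L_n\to0$.*

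**Theorem 2.** *Let $D(f,g)<\infty$.*

(a) *If $nh_n\ge1$, then $\Delta_n\le CK_n^{-1/2}\le C'\sqrt{h_n}\,e^{D(f,g)/2}$.*

(b) *There is an absolute constant $\epsilon_0>0$ such that, if $K_n\le\epsilon_0n$,*

$$cK_n^{-1/2}\le\Delta_n\le CK_n^{-1/2}.$$

*In particular, $c\sqrt{h_n}\le\Delta_n\le C'\sqrt{h_n}\,e^{D(f,g)/2}$ whenever $nh_n\ge1/\epsilon_0$.*

**Theorem 3.** *If $h_n\to0$, $\liminf nh_n>0$ and $D(f,g)$ stays bounded, then $s_n^2$ is of exact order $1/h_n$ and, uniformly in $x$,*

$$P(W_n\le x)=\Phi(x)+\frac{\kappa_n}{6s_n^3}(1-x^2)\Phi'(x)+o(\sqrt{h_n}).$$

The left side of (1) equals $\sigma_nW_n$, where $\sigma_n^2=2h_ns_n^2$. Let $\Omega_n$ be the union of the cells with $p_j>0$.

**Corollary.** *Let $f$ and $g$ be fixed, with $D(f,g)<\infty$, and let $h_n\to0$ and $nh_n\to\infty$. Then $\Delta_n$ is of exact order $\sqrt{h_n}$, and $\nu(S_\mu)-o(1)\le\sigma_n^2\le C$. If also $\nu(\Omega_n\setminus S_\mu)\to0$, then*

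$$\sigma_n^2\to\nu(S_\mu)\qquad\text{and}\qquad\frac{\Delta_n}{\sqrt{h_n}}\to\frac1{3\sqrt{\pi\nu(S_\mu)}}.$$

**Remark 2.** The last condition holds if $\nu(\bar S_\mu\setminus S_\mu)=0$ and the diameter of the cell containing $x$ tends to zero for $\nu$-almost every $x$. We thus recover (1), with the boundary condition serving only to identify $\lim\sigma_n^2$. Some condition on the cells is implicit in (1). Indeed, if $g$ is uniform on the unit square, $f$ is uniform on its lower half and the cells are vertical strips, then $\sigma_n^2\to1$ while $\nu(S_\mu)=1/2$.

**Remark 3.** The factor $e^{D(f,g)/2}$ is sharp. If $nh\ge1/\epsilon_0$ and $\mu$ is $\nu$ conditioned on a union of $k$ cells, then $K=k=me^{-D(f,g)}$.

**Remark 4: More cells than observations.** Suppose $f\le Bg$ and $nh<1$. Then $\lambda_j/B\le\alpha_j\le Bnh$, so $s^2\ge cB^{-4}n^4h^3$. Using Lemma 2(c) in this case and Theorem 2(a) otherwise, we get for every $h_n$

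$$\Delta_n\le C_B\left(\sqrt{h_n}+\frac1{n\sqrt{h_n}}\right).$$

For bounded $f/g$, therefore, $W_n$ has a standard normal limit as soon as $h_n\to0$ and $n^2h_n\to\infty$. For $f=g$ we have $L\asymp\min\{1,\sqrt h+1/(n\sqrt h)\}$, so both conditions are necessary in that case.

**Proof of Theorem 1.** By (2), $W=(T-ET)/s$, where

$$T=\sum\{\delta_j(N_j-\lambda_j)+R_j(N_j)\}.$$

We compare $T$ with

$$T_0=\sum\delta_j(N_j-\lambda_j)+\Big(\sum\rho_j\Big)^{1/2}Z,$$

which has the same linear part, mean zero and variance $s^2$. The corresponding characteristic functions for one Poisson cell are

$$\varphi(t,\theta)=Ee^{itR+i\theta\bar\xi},\qquad\psi(t,\theta)=e^{-t^2\rho/2}Ee^{i\theta\bar\xi}.$$

The next two lemmas show that $\varphi-\psi$ itself decays with $\lambda\theta^2$. This is why no condition on $\max p_j$ is needed. Let $\langle\theta\rangle$ be the distance from $\theta$ to $2\pi\mathbb Z$.

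**Lemma 3.** *Let $B,\eta>0$.*

(a) *For $\lambda\ge1$, $|t|\le B$ and integers $q,r\ge0$,*

$$\left|E\,R^q(\bar\xi/\sqrt\lambda)^re^{itR+i\theta\bar\xi}\right|\le C_{B,q,r}(1+\lambda\langle\theta\rangle^2)^{-4}.$$

(b) *$\sup\{|\varphi(t,\theta)|:\lambda\ge\eta,\ |t|\le B,\ t^2+\lambda\langle\theta\rangle^2\ge\eta\}<1$.*

**Lemma 4.** *Put $x=\lambda\theta^2+t^2\rho$ and $\omega=|t|\alpha^2\lambda\theta^2+\alpha^2\chi(t\alpha)$.*

(a) *For all $\lambda,t,\theta$, we have $|\varphi-\psi|\le C\omega$.*

(b) *If $|t|\le1$ and $|\theta|\le\pi+1$, then $\max(|\varphi|,|\psi|)\le(1+cx)^{-3}$ and $|\varphi-\psi|\le C\omega(1+x)^{-3}$.*

(c) *If $\lambda\le1$ and $\theta=u+y$ with $|u|\le\pi$, then $\max(|\varphi|,|\psi|)\le\exp\{-cx+C\lambda\chi(y)+C\lambda^2\chi(t\lambda)\}$.*

*Characteristic functions.* As in the proof of (1), we regard $(N_j)$ as $(\xi_j)$ conditioned on $\sum\xi_j=n$. Put $t=\tau/s$, $u=v/\sqrt n$, $\theta_j=u+t\delta_j$ and

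$$\Pi(\tau,v)=\prod\varphi_j(t,\theta_j),\qquad\Pi_0(\tau,v)=\prod\psi_j(t,\theta_j).$$

Fourier inversion gives the formula of Bartlett (1938),

$$Ee^{i\tau T/s}=c_n\int_{|v|\le\pi\sqrt n}\Pi\,dv,\qquad Ee^{i\tau T_0/s}=c_n\int_{|v|\le\pi\sqrt n}\Pi_0\,dv,\tag{4}$$

where $c_n=[2\pi\sqrt nP(\sum\xi_j=n)]^{-1}\to(2\pi)^{-1/2}$. Write $Q=\tau^2+v^2$. By $\sum\lambda_j\delta_j=0$ and Lemma 2(d),

$$\sum x_j=Q,\qquad\sum_{j\in H}x_j\le CsLQ,\qquad\sum\omega_j\le CL|\tau|(1+Q).\tag{5}$$

We claim that, for a small absolute constant $\epsilon$ and $|v|\le\pi\sqrt n$,

$$|\Pi-\Pi_0|\le\frac{CL|\tau|}{(1+Q)^2}\qquad\text{if }|\tau|\le s\ \text{ or }\ L\max(1,|\tau|)\le\epsilon.\tag{6}$$

We start from

$$|\Pi-\Pi_0|\le\sum_j|\varphi_j-\psi_j|\prod_{k\ne j}\max(|\varphi_k|,|\psi_k|).$$

If $|\tau|\le s$, Lemma 4(b) applies to every cell, because $|\delta_j|\le1$. Then (6) follows from (5) and $\prod(1+cx_k)\ge1+cQ$.

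Suppose now that $|\tau|>s$ and $L\max(1,|\tau|)\le\epsilon$. Then $sL\le\epsilon$, so $\sum_Hx_k\le C\epsilon Q$. Also

$$\sum_k\{\lambda_k\chi(t\delta_k)+\alpha_k^2\chi(t\alpha_k)\}\le\tau^2\max(1,|\tau|)L\le\epsilon Q.$$

Since $y^2\le1+\chi(y)$, this gives $x_j\le C(1+\epsilon Q)$ for each $j\notin H$. Bound the factors in $H$ by one and the others by Lemma 4(c). Each product over $k\ne j$ is then at most $Ce^{-cQ+C\epsilon Q}\le Ce^{-cQ/2}$. Lemma 4(a) and (5) complete the proof of (6).

Under either condition in (6), integration gives

$$|Ee^{i\tau T/s}-Ee^{i\tau T_0/s}|\le CL|\tau|/(1+\tau^2).$$

Dividing by $|\tau|$ and letting $\tau\to0$, we obtain

$$|ET|\le CsL.\tag{7}$$

*The Berry–Esseen bound.* The variable $T_0$ is distributed as a sum of $n$ independent copies of $\zeta=\delta_I+(\sum\rho_j/n)^{1/2}Z$, where $P(I=j)=p_j$. By Lemma 2(c), $nE\chi(\zeta/s)\le C(L+n^{-1/2})\le CL$. Hence

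$$|Ee^{i\tau\zeta/s}-e^{-\tau^2/(2n)}|\le CL\tau^2(1+|\tau|)/n.$$

If $L\max(1,|\tau|)\le\epsilon$ and $\epsilon$ is small, then $\tau^2\le n$ and both numbers on the left have modulus at most $e^{-\tau^2/(4n)}$. Their $n$th powers thus differ by at most $CL\tau^2(1+|\tau|)e^{-\tau^2/8}$. Together with (7), this yields

$$|Ee^{i\tau W}-e^{-\tau^2/2}|\le\frac{CL|\tau|}{1+\tau^2}\qquad\text{if }L\max(1,|\tau|)\le\epsilon.\tag{8}$$

Let $G$ be $\Phi$ or the expansion in Theorem 3, with Fourier–Stieltjes transform $\hat G$. Esseen's smoothing inequality (Feller (1971), XVI.3) states that, for $a>0$,

$$\sup_x|P(W\le x)-G(x)|\le\frac1\pi\int_{-a}^a\frac{|Ee^{i\tau W}-\hat G(\tau)|}{|\tau|}d\tau+\frac{24\sup|G'|}{\pi a}.\tag{9}$$

Taking $G=\Phi$ and $a=\epsilon/L$ proves $\Delta\le CL$ when $L\le\epsilon$. For $L>\epsilon$ the bound is trivial.

*The variance.* Write $[F]_j=EF(\xi_j)e^{iu\bar\xi_j}$ and $w_j=(1+c\lambda_ju^2)^{-3}$. For $|u|\le\pi$ we have $|[1]_j|\le w_j$, $|[\bar\xi]_j|\le|u|\lambda_jw_j$ and

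$$|[R]_j|\le Cu^2\alpha_j^2\lambda_jw_j,\quad|[R\bar\xi]_j|\le C|u|\alpha_j^2\lambda_jw_j,\quad|[R^2-\rho]_j|\le C|u|\alpha_j^4\sqrt{1+\lambda_j}\,w_j.$$

The last three bounds follow from Taylor's formula and Lemma 1(b) when $\lambda_ju^2\le\pi^2$, and from Lemma 3(a) otherwise. By Lemma 2(c),(d) and the Cauchy–Schwarz inequality,

$$\sum\frac{|[R]_j|}{w_j}\le CsLv^2,\quad\sum\frac{|\delta_j[\bar\xi]_j|}{w_j}\le s|v|,\quad\sum\frac{|2\delta_j[R\bar\xi]_j+[R^2-\rho]_j|}{w_j}\le Cs^2L|v|.$$

In the last sum we used $n^{-1/2}\sum\alpha_j^4\le Cs^2L$ and $\sum_H\sqrt{p_j}\le C\sum_H(p_jEY_j^2)^{1/2}\le Cs^2L$.

At $t=0$, the $j$th factors of $\Pi$ and $\Pi_0$ both equal $[1]_j$. Their first derivatives in $t$ are $i\delta_j[\bar\xi]_j+i[R]_j$ and $i\delta_j[\bar\xi]_j$. Their second derivatives differ by $-2\delta_j[R\bar\xi]_j-[R^2-\rho]_j$. Since $L\le C$, the product rule gives

$$\left|\partial_t^2(\Pi-\Pi_0)\right|_{t=0}\le Cs^2L(1+v^4)(1+cv^2)^{-3}.$$

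By (4), $|ET^2-s^2|\le Cs^2L$. With (7), this proves the variance bound.

*Necessity.* We first show that always

$$W\ge-K/s.\tag{10}$$

Put $V_j=N_j-\lambda_j\ell(N_j)$ for $j\notin H$, and $V_j=N_j+1-\lambda_j-\lambda_j\ln((N_j+1)/\lambda_j)$ for $j\in H$. The latter form is also used by Canonne, Sun and Suresh (2023). Then $V_j\ge0$ and $sW=\sum(V_j-EV_j)$. Moreover $EV_j\le\alpha_j$; for $j\in H$ this follows from Jensen's inequality and $E(N_j+1)^{-1}\le1/\lambda_j$. This proves (10).

Suppose that $W_n\xrightarrow{\mathcal D}\mathcal N(0,1)$ while $L_n$ stays away from zero along a subsequence. By Lemma 2(c), $s$ is bounded along it. If $\max\lambda_j\to\infty$ along a further subsequence, the largest cell has $b_j\to1$ and $\delta_j^2\le s^2/\lambda_j\to0$. Then $\gamma\to1$, so $K/s$ is bounded by Lemma 2(a), and (10) excludes a normal limit. We may therefore assume $\max\lambda_j\le B$ and $s\le B$, and let constants depend on $B$.

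Let $\tilde T=\sum Y_j$. We remove the conditioning by a differential equation, in the manner of Tikhomirov (1980). By (3),

$$\partial_v\Pi=\frac i{\sqrt n}E\Big[e^{it\tilde T+iu\sum\bar\xi_k}\sum_j\lambda_j\big(e^{i(u+t\nabla Y_j)}-1\big)\Big],\qquad\nabla Y_j=\delta_j+\nabla R_j(\xi_j).$$

Here $E\nabla R_j=0$ and $E(\nabla R_j)^2=\lambda_j^2\,\mathrm{Var}\,\nabla\ell(\xi_j)\le\lambda_j^2P(\xi_j\ge1)\le\lambda_j^3$. Consequently

$$E\Big(\sum\lambda_j\nabla Y_j\Big)^2\le\sum\lambda_j^5\le Cs^2,\qquad\sum\lambda_jE(u+t\nabla Y_j)^2\le CQ.$$

Expanding the inner exponential gives $\partial_v\Pi=-v\Pi+O(n^{-1/2})$, locally uniformly. Thus $\Pi(\tau,v)=e^{-v^2/2}\Pi(\tau,0)+o(1)$.

The set $H$ has at most $Cs^2$ elements, so $\sum_Hp_j\to0$ and $\sum_Hx_j\le o(1)v^2+2\tau^2$. Lemma 4(c) then gives $|\Pi|\le C_\tau e^{-cv^2}$ for large $n$. Dominated convergence in (4) shows that

$$Ee^{i\tau\tilde T/s}=Ee^{i\tau T/s}+o(1)=e^{i\tau ET/s-\tau^2/2}+o(1).$$

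The shifts $ET/s$ are bounded by (7). Every limit law of $\tilde T/s$ is centered, because $\tilde T/s$ has mean zero and variance one. Hence $\tilde T/s\xrightarrow{\mathcal D}\mathcal N(0,1)$.

Next we check that $\max_jEY_j^2/s^2\to0$. Otherwise there are indices $j=j(n)$ with $EY_j^2\ge\eta s^2$ along a subsequence, and we may assume that $Y_j/s$ and $(\tilde T-Y_j)/s$ converge in law. By Cramér's theorem, independent summands of a normal variable are normal, possibly degenerate. The limit of $Y_j/s$ is centered and has an atom of mass at least $e^{-B}$, so it is zero. The other limit is then standard normal, which is impossible since its variance is at most $1-\eta$.

The necessity part of the Lindeberg–Feller theorem (Feller (1971), XV.6) now gives Lindeberg's condition, that is, $\sum E\chi(Y_j/s)\to0$. As a function of $\xi_j$, the variable $Y_j$ has second difference $\lambda_j\ln(4/3)$ at zero, and each of the values $\xi_j=0,1,2$ has probability at least $c\lambda_j^2$. Therefore

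$$\alpha_j^2\chi(\alpha_j/s)\le CE\chi(Y_j/s).$$

By Lemma 1(b), $E\chi(R_j/s)\le C\alpha_j^2\chi(\alpha_j/s)$. Since $P(|\bar\xi_j|\ge1/2)\ge c\lambda_j$, it follows that

$$\lambda_j\chi(\delta_j/s)\le CE\chi(\delta_j\bar\xi_j/s)\le CE\chi(Y_j/s).$$

Summing over $j$ gives $L\to0$, a contradiction. ∎

The other two theorems need the next term of the characteristic function, and the lower bound also needs its sign.

**Lemma 5.** *Along any sequence with $s\to\infty$ and $K=O(s^2)$, we have $\kappa=O(s^2)$ and, uniformly for bounded $\tau$,*

$$Ee^{i\tau W}=e^{-\tau^2/2}\Big(1+\frac{(i\tau)^3\kappa}{6s^3}\Big)+o(|\tau|/s).$$

**Lemma 6.** *Let $\kappa_*(\lambda)$ be the third central moment of $\xi-\lambda\ell(\xi)$. Then $\kappa_*(\lambda)\asymp\alpha$ for all $\lambda>0$, and $\kappa_*(\lambda)\to1$ as $\lambda\to\infty$. Moreover*

$$\Big|\kappa-\sum\kappa_*(\lambda_j)\Big|\le CK\sqrt{K/n}.$$

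**Proof of Theorem 2.** If $m\le n$ or $K\le n/4$, Lemma 2 gives $\gamma\ge1/3$, $s^2\asymp K$ and $L\le CK^{-1/2}$. The upper bounds follow from Theorem 1 and Lemma 2(b).

By Lemma 6 we can choose $\epsilon_0\le1/4$ so that $K\le\epsilon_0n$ implies $\kappa\ge cK$. Suppose that $\sqrt K\Delta\to0$ along some sequence of models with $K\le\epsilon_0n$. By (10), $\Delta\ge\Phi(-C\sqrt K)$, so $K\to\infty$ and Lemma 5 applies.

Choose a smooth compactly supported function $w$ with $\int w(\tau)\tau^3e^{-\tau^2/2}d\tau=1$, and put $F(x)=\int w(\tau)e^{i\tau x}d\tau$. Integration by parts gives

$$\Delta\int|F'|\ge|EF(W)-EF(Z)|=\frac\kappa{6s^3}+o(1/s)\ge\frac{c-o(1)}{\sqrt K},$$

a contradiction. The last assertion of the theorem follows from $K\le m$. ∎

**Proof of Theorem 3.** Here constants may depend on the bounds in the hypotheses. Lemma 2 gives $s^2\asymp K\asymp m$ and $L\le C/s$. Fix $\eta>0$ so small that (8) holds for $|\tau|\le\eta s$ and $K\ge2\eta m$, for large $n$. Then at least $\eta m$ cells have $\lambda_j\ge\eta$.

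Apply (9) to the stated expansion with $a=Bs$, where $B$ is large and fixed. By Lemma 5, the range $|\tau|\le B$ contributes $o(1/s)$. By (8), the range $B\le|\tau|\le\eta s$ contributes at most $C/(Bs)$, and so does the last term of (9).

Let $\eta\le|t|\le B$. The largest cell has $\lambda_j\ge n/m$, so

$$\int_{|v|\le\pi\sqrt n}|\varphi_j(t,\theta_j)|\,dv\le C_B\sqrt{n/\lambda_j}\le C_B\sqrt m.$$

This follows from Lemma 3(a) if $\lambda_j\ge1$ and is trivial otherwise. By Lemma 3(b), at least $\eta m-1$ other factors of $\Pi$ have modulus at most some $q_B<1$. By (4), $Ee^{i\tau W}$ is exponentially small in $m$ on this range, as is $\hat G$.

The total error is thus at most $C/(Bs)+o(1/s)$, and $B$ is arbitrary. ∎

**Proof of the Corollary.** The order of $\Delta_n$ is given by Theorem 2, and $\sigma_n^2\le C$ by Lemma 2(a). Put $\Lambda_n(x)=\lambda_j$ on $A_{nj}$. For every $B$ we have $\mu\{\Lambda_n\le B\}\le Bm/n\to0$. The restriction of $\nu$ to $S_\mu$ is absolutely continuous with respect to $\mu$, so $\Lambda_n\to\infty$ in $\nu$-measure on $S_\mu$.

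If $F$ is bounded and has a limit at infinity, then $h\sum F(\lambda_j)=\int_{\Omega_n}F(\Lambda_n)\,d\nu$, and the part of this integral over $S_\mu$ tends to $F(\infty)\nu(S_\mu)$. The choice $F=2\rho$ gives the lower bound on $\sigma_n^2$.

If $\nu(\Omega_n\setminus S_\mu)\to0$, the rest of the integral tends to zero. The choice $F=\lambda(1-b)^2$ then gives $h\sum\lambda_j\delta_j^2\le h\sum\lambda_j(1-b_j)^2\to0$, so $2hs^2\to\nu(S_\mu)$. The choice $F=\kappa_*$ and Lemma 6 give $h\kappa\to\nu(S_\mu)$, which is positive because $\mu\ll\nu$. Since $\sup_x|1-x^2|\Phi'(x)=(2\pi)^{-1/2}$, Theorem 3 yields the limit. ∎

## IV Proofs of the lemmas

**Proof of Lemma 1.** We have $(k+2)^{-1}\le\nabla\ell(k)\le(k+1)^{-1}$. Jensen's inequality and $\lambda E(\xi+1)^{-1}=1-e^{-\lambda}$ give (a).

Let $\lambda\ge1$. On $\{\xi\ge\lambda/2\}$, expand $\ell$ at $\lambda$ to second order. The complement has probability at most $e^{-\lambda/8}$, and all terms are polynomially bounded in $\lambda$ there. Hence, in every $L^q$,

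$$\lambda\ell(\xi)=\lambda\ell(\lambda)+\bar\xi-\frac{\bar\xi^2}{2\lambda}+O(\lambda^{-1/2}).\tag{11}$$

The moments of $\bar\xi/\sqrt\lambda$ are bounded uniformly in $\lambda\ge1$, so the orthogonal projection onto the span of $1$ and $\bar\xi$ is uniformly bounded in $L^q$. Taking residuals in (11) proves (c), and with it the upper bounds in (b) for $\lambda\ge1$.

Let $\lambda\le1$ and $J(k)=k\ln2-\ell(k)$. Then $0\le\nabla J(k)\le k$, $0\le J(k)\le k(k-1)$ and $R(k)=\lambda[J(k)-EJ-(k-\lambda)E\nabla J]$. Therefore

$$|R(k)|\le2\lambda^3+\lambda^2k+\lambda k(k-1),\qquad|\nabla R(0)|\le\lambda^2.\tag{12}$$

It follows that $E|R|^q|\bar\xi|^r\le C_{q,r}(\lambda^{3q}+\lambda^{2q+1}+\lambda^{q+2})\le3C_{q,r}\lambda^{q+2}$.

Finally $-\nabla^2\ell(k)\ge(k+2)^{-2}$, so (3) and Jensen's inequality give $ERP_2\ge\lambda^3/(\lambda+2)^2$ for every $\lambda$. Thus $\rho\ge(ERP_2)^2/(2\lambda^2)\ge c\alpha^4$. ∎

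**Proof of Lemma 2.** (a) Since $\gamma$ is the weighted mean of the $b_j$, we have $\sum\lambda_j\delta_j^2\le\sum\lambda_j(1-b_j)^2\le2K$. Hence $s^2\le CK$. If $\alpha_j\le\gamma/2$, then $\lambda_j\delta_j^2\ge\gamma^2\alpha_j/4$; otherwise $\rho_j\ge c\gamma^3\alpha_j$. This gives the lower bound. Next, $n(1-\gamma)=\sum\lambda_j(1-b_j)\le2K$. By the Cauchy–Schwarz inequality, $n\gamma\ge\sum\lambda_j^2/(\lambda_j+2)\ge n^2/(n+2m)$.

(b) Let $K'=\sum\min(mp_j,1)$ and $q_j=\min(mp_j,1)/K'$. Since $\sum p_j\ln(mp_j)\le D(f,g)$,

$$0\le\sum p_j\ln\frac{p_j}{q_j}\le D(f,g)+\ln\frac{K'}m+\sum_{mp_j<1}p_j\ln\frac1{mp_j}.$$

The last sum is at most $1/e$, and $K\ge\min(1,n/m)K'$.

(c) The upper bound follows from $|\delta_j|\le\max_k\alpha_k$ and $\rho_j\asymp\alpha_j^4$. For $0<\eta\le1$,

$$c\le\sum\{\lambda_j(\delta_j/s)^2+\alpha_j^2(\alpha_j/s)^2\}\le2n\eta^2+L/\eta.$$

Taking $\eta$ to be a small multiple of $n^{-1/2}$ gives the lower bound.

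(d) For the first inequality we may assume $H\ne\emptyset$. Then $s\ge c$, so $L\ge c\Gamma/s^3$ with $\Gamma=\sum(\lambda_j|\delta_j|^3+\alpha_j^5)$. It suffices to prove that $\sum_H(s^2p_j+EY_j^2)\le C\Gamma$.

If $\gamma\ge1/2$, every cell has $\alpha_j\ge1/4$ or $\delta_j\ge1/4$. Hence $\Gamma\ge cK\ge cs^2$, which is enough. If $\gamma<1/2$, every cell in $H$ has $\lambda_j\le6$ or $|\delta_j|\ge1/4$. Hence $\sum_H\lambda_j\le C\Gamma$, which is enough because $s^2\le Cn$ and $EY_j^2\le C\lambda_j$.

For the second inequality only the cells outside $H$ remain. They have $p_j\le1/n$, so

$$\sum_{j\notin H}p_j\alpha_j^2\le n^{-1/2}\Big(\sum\alpha_j^4\Big)^{1/2}\le CsL.$$

Since $\alpha_j^2\le Cs$, they also satisfy

$$\frac{\alpha_j^2\lambda_j\delta_j^2}{s^3}\le C\lambda_j\frac{\delta_j^2}{s^2}\min\Big(1,\frac{\alpha_j^2}s\Big)\le C\lambda_j\{\chi(\delta_j/s)+\chi(\alpha_j^2/s)\}.$$

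The sum of the right side over $j\notin H$ is at most $CL$. ∎

**Proof of Lemma 3.** (a) Let constants depend on $B,q,r$. For real $y\ge0$, put $z=(y-\lambda)/\sqrt\lambda$ and $F(y)=R(y)^qz^re^{itR(y)}$. Taking expectations in (11) gives $R(\lambda)=O(1)$. For $y\ge\lambda/2$,

$$|R'(y)|=\Big|b-\frac\lambda{1+y}\Big|\le\frac{C(1+|z|)}{\sqrt\lambda},\qquad|R^{(l)}(y)|\le C\lambda^{1-l}\le C\lambda^{-l/2}\quad(2\le l\le8).$$

Hence $|F^{(l)}(y)|\le C\lambda^{-l/2}(1+|z|)^C$ there, for $0\le l\le8$. On $[0,\lambda/2+8]$ we have $|F|\le C\lambda^C$, and $P(\xi<\lambda/2)\le e^{-\lambda/8}$. Thus $\|\nabla^lF(\xi)\|_2\le C\lambda^{-l/2}$.

Let $\mathsf p(k)=P(\xi=k)$, and extend $\mathsf p$ and $F$ by zero to negative integers. Identity (3) is equivalent to $\nabla^l\mathsf p(k-l)=(-\lambda)^{-l}\mathsf p(k)P_l(k)$. By Leibniz's rule and the Cauchy–Schwarz inequality,

$$\sum_k|\nabla^8(\mathsf pF)(k)|\le\sum_{l=0}^8\binom8l\lambda^{-l}E|P_l(\xi)\nabla^{8-l}F(\xi)|\le C\lambda^{-4}.$$

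Eight summations by parts give $|e^{i\theta}-1|^8|EF(\xi)e^{i\theta\xi}|\le C\lambda^{-4}$. Together with $E|F(\xi)|\le C$, this proves (a).

(b) Suppose that $|\varphi|\to1$ along a sequence in the stated set. We may assume $|\theta|\le\pi$ and pass to subsequences.

If $\lambda\to\infty$, then $\sqrt\lambda\,\theta$ is bounded by (a). Lemma 1(c) then gives $|Ee^{it(Z^2-1)/2+ivZ}|=1$ for some $(t,v)\ne(0,0)$. This is impossible, since $t(Z^2-1)/2+vZ$ has a continuous law.

Otherwise $(\lambda,t,\theta)$ converges to a point of the set at which $tR(k)+\theta k$ is constant modulo $2\pi$. Its second differences at $0$ and $1$, namely $t\lambda\ln(4/3)$ and $t\lambda\ln(9/8)$, then lie in $2\pi\mathbb Z$. The two logarithms have irrational ratio by unique factorization. So $t=0$ and then $\theta=0$, which is excluded. ∎

**Proof of Lemma 4.** (a) Suppose $EU=EUV=0$. Expand $e^{iU}$ to second order, and use $|EUe^{iV}|\le E|U|V^2$ and $U^2\min(1,|V|)\le\chi(U)+|U|V^2$. This gives

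$$\left|Ee^{i(U+V)}-Ee^{iV}+\tfrac12EU^2\right|\le C\{E\chi(U)+E|U|V^2\}.$$

Take $V=\theta\bar\xi$, first with $U=tR$ and then with $U=t\sqrt\rho Z$. In both cases the right side is at most $C\omega$ by Lemma 1(b). Subtracting proves (a).

(c) Let $\lambda\le1$ and $a_k=tR(k)+\theta k$. Then

$$1-|\varphi|^2=\sum_{k,l}\mathsf p(k)\mathsf p(l)(1-\cos(a_k-a_l))\ge c\lambda\langle a_1-a_0\rangle^2+c\lambda^2\langle a_2-a_0\rangle^2.$$

By the triangle inequality for $\langle\cdot\rangle$,

$$1-|\varphi|^2\ge c\lambda\langle\theta+t\nabla R(0)\rangle^2+c\lambda^2\langle t\lambda\ln(4/3)\rangle^2.\tag{13}$$

With absolute values in place of $\langle\cdot\rangle$, the right side would be at least $cx$, by (12). For $|u|\le\pi$ and any $z$ we have $\langle u+z\rangle^2\ge c(u+z)^2-C\chi(z)$, as one sees by separating $|z|\le1$ from $|z|>1$. Applying this to both terms of (13) gives

$$1-|\varphi|^2\ge cx-C\lambda\chi(y)-C\lambda^2\chi(t\lambda).$$

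Now use $|\varphi|\le\exp\{-(1-|\varphi|^2)/2\}$. The bound for $|\psi|=\exp\{-t^2\rho/2-\lambda(1-\cos\theta)\}$ follows in the same way.

(b) Here $\langle\theta\rangle\asymp|\theta|$, so $|\psi|\le e^{-cx}$. If $\lambda\le1$, both arguments of $\langle\cdot\rangle$ in (13) have modulus at most $\pi+2<2\pi$, so $|\varphi|\le e^{-cx}$ as well.

Let $\lambda>1$. The variable $tR+\theta\bar\xi$ is centered, with variance $x$ and third absolute moment at most $Cx^{3/2}$. Hence $|\varphi|\le1-x/4$ for small $x$. For large $x$, Lemma 3(a) gives $|\varphi|\le C(1+x)^{-4}\le(1+x)^{-3}$. In between, Lemma 3(b) bounds $|\varphi|$ away from one. These three bounds give $|\varphi|\le(1+cx)^{-3}$.

If $\lambda\theta^2\le25$, then $x$ is bounded and the estimate for $\varphi-\psi$ follows from (a). Otherwise $\lambda>1$ and $\omega\ge|t|$. The difference $\varphi-\psi$ vanishes at $t=0$, and by Lemma 3(a) its derivative in $t$, for fixed $\theta$, is $O((1+\lambda\theta^2)^{-3})$. The estimate follows. ∎

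**Proof of Lemma 5.** We have

$$E(\delta\bar\xi+R)^3=\lambda\delta^3+3\delta^2ER\bar\xi^2+3\delta ER^2\bar\xi+ER^3.\tag{14}$$

For $|\delta|\le1$ this is $O(\lambda\delta^2+\alpha)$ by Lemma 1(b). Hence $\kappa=O(s^2)$.

Consider first one cell, with $|t|,|\theta|\le1$ and $y=\lambda\theta^2+\alpha t^2$ bounded. Put $U=tR$, $V=\theta\bar\xi$, $\psi_0=Ee^{iV}$ and

$$\beta=-\tfrac i6E[(U+V)^3-V^3].$$

Then $|\psi_0-1|\le\lambda\theta^2$, and $\beta=O(|t|y)$ by Lemma 1(b). We claim that

$$EUe^{iV}=-\tfrac12\psi_0EUV^2+O(|t|\lambda|\theta|^3).\tag{15}$$

For $\lambda\le1$ this is Taylor's formula. For $\lambda>1$, write $R=aP_2+R^\perp$ with $a=ER\bar\xi^2/(2\lambda^2)=O(1/\lambda)$. The variable $R^\perp$ is orthogonal to all quadratics in $\xi$, and $\|R^\perp\|_2\le C\lambda^{-1/2}$ by Lemma 1(c). Thus $|ER^\perp e^{iV}|\le E|R^\perp||V|^3\le C\lambda|\theta|^3$. By (3), $EP_2e^{iV}=\lambda^2(e^{i\theta}-1)^2\psi_0$. These two facts give (15).

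By Lemma 1(b), each of $EU^2(e^{iV}-1-iV)$, $EU^3(e^{iV}-1)$ and $EU^4$ is $O(t^2y)$. The quantities $EU^2$, $EU^2V$ and $EU^3$ are $O(t^2)$, so multiplying them by $\psi_0$ changes them by $O(t^2y)$. Expanding $e^{iU}$ to third order therefore gives

$$\varphi=\psi_0(1-t^2\rho/2+\beta)+O(|t|(|t|+|\theta|)y).$$

Since $|\psi|$ is bounded below, this can be written as

$$\varphi=\psi\{1+\beta+O(|t|(|t|+|\theta|)y)\}.$$

Now let $(\tau,v)$ range over a bounded set. Then $|t|+|\theta_j|=O(1/s)$ because $s^2\le Cn$, and $\sum y_j\le Q+K\tau^2/s^2=O(1)$. Also $\Pi_0=e^{-Q/2}(1+O(1/s))$. Multiplying over the cells, we find

$$\Pi-\Pi_0=e^{-Q/2}\sum\beta_j+O(|\tau|/s^2).$$

Up to a term that is odd in $v$,

$$\sum\beta_j=\frac{(i\tau)^3}{6s^3}\Big(\kappa-\sum\lambda_j\delta_j^3\Big)+\frac{i\tau v^2M}s,\qquad M=-\frac1{2n}\sum ER_j\bar\xi_j^2=O(1).$$

We integrate in (4) over $|v|\le B$, bound the rest by (6) with $L\le C/s$, and let $B\to\infty$. Since $|\delta_j|\le1$, expansion of $n\ln\sum p_je^{it\delta_j}$ also gives

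$$Ee^{i\tau T_0/s}=e^{-\tau^2/2}\Big(1+\frac{(i\tau)^3}{6s^3}\sum\lambda_j\delta_j^3\Big)+O(\tau^4/s^2).$$

Altogether, uniformly for bounded $\tau$,

$$Ee^{i\tau T/s}=e^{-\tau^2/2}\Big(1+\frac{(i\tau)^3\kappa}{6s^3}+\frac{i\tau M}s\Big)+o(|\tau|/s).$$

Letting $\tau\to0$ shows that $ET=M+o(1)$. Multiplication by $e^{-i\tau ET/s}$ finishes the proof. ∎

**Proof of Lemma 6.** Expression (14) equals $EY_j^3$ at $\delta=\delta_j$ and $\kappa_*(\lambda_j)$ at $\delta=1-b_j$. These two points are $1-\gamma\le2K/n$ apart. Between them, the derivative in $\delta$ has modulus at most $C(\alpha_j+\lambda_j(1-\gamma)+\sqrt{\alpha_j\lambda_j})$. Summing and using $\sum\sqrt{\alpha_j\lambda_j}\le\sqrt{Kn}$ proves the last assertion.

The function $\kappa_*$ is continuous. By (14) and Lemma 1, $\kappa_*(\lambda)\sim\lambda$ at zero and $\kappa_*(\lambda)\to E(Z^2-1)^3/8=1$ at infinity. It remains to show that $\kappa_*(\lambda)>0$ for every $\lambda$.

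If $V\ge0$ has mean $a$ and third moment $M$, then $EV^2\le\sqrt{aM}$, so

$$E(V-a)^3\ge(\sqrt M-a^{3/2})(\sqrt M-2a^{3/2}).$$

It therefore suffices to find a nonnegative translate $V$ of $\xi-\lambda\ell(\xi)$ with $EV^3>4(EV)^3$.

*The case $\lambda\le5/4$.* We compare $V=\xi-\lambda\ell(\xi)$ with $\xi$, in the spirit of van Zwet (1964). The function $q(k)=1-\lambda\ell(k)/k$ is positive and increasing for $k\ge1$, and $EV=\lambda Eq(\xi+1)$. By Chebyshev's association inequality and Jensen's inequality,

$$EV^3=\lambda E[(\xi+1)^2q(\xi+1)^3]\ge\frac{\lambda^2+3\lambda+1}{\lambda^2}(EV)^3>4(EV)^3.$$

*The case $\lambda\ge5/4$.* Put $U=\xi+1-\lambda$ and

$$V=U-\lambda\ln(1+U/\lambda)=U^2\int_0^1\frac{y\,dy}{\lambda+yU}\ge0.$$

We show that $EV\le1/2$ and $EV^3>1/2$.

The trapezoid rule gives $\ln(1+1/k)\le1/k-1/(2k(k+1))$. Taking $k=\xi+1$ and averaging, we get

$$1-b\ge\frac1{2\lambda}+e^{-\lambda}\frac{\lambda-1}{2\lambda}\ge\frac1{2\lambda}.$$

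The function $F(\lambda)=E\ln((\xi+1)/\lambda)$ is nonnegative by Jensen's inequality, and $F'(\lambda)=(b-1)/\lambda\le-1/(2\lambda^2)$. Integrating to infinity gives $F(\lambda)\ge1/(2\lambda)$. Hence $EV=1-\lambda F(\lambda)\le1/2$.

By the Cauchy–Schwarz inequality,

$$\int_0^1\frac{y\,dy}{\lambda+yU}\ge\frac{\big(\int_0^1y(2-y)\,dy\big)^2}{\int_0^1y(2-y)^2(\lambda+yU)\,dy}=\Big(\frac{33}{16}\lambda+\frac65U\Big)^{-1}.$$

Jensen's inequality for the probability with density $U^6/EU^6$ then gives

$$EV^3\ge EU^6\Big(\frac{33}{16}\lambda+\frac65\,\frac{EU^7}{EU^6}\Big)^{-3}.$$

The Poisson moments are

$$EU^6=15\lambda^3+130\lambda^2+57\lambda+1,\qquad EU^7=210\lambda^3+546\lambda^2+120\lambda+1.$$

Since $75\lambda^3-266\lambda^2>-500$ on $(0,\infty)$,

$$(5\lambda+23)EU^6-6EU^7=75\lambda^4-265\lambda^3-\lambda^2+596\lambda+17\ge\lambda(75\lambda^3-266\lambda^2+596)>0.$$

Consequently

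$$EV^3\ge\frac{EU^6}{(\frac{49}{16}\lambda+\frac{23}5)^3}\ge\frac{15\lambda^3+130\lambda^2+57\lambda+1}{29\lambda^3+130\lambda^2+195\lambda+98}.$$

The last ratio exceeds $1/2$, because $\lambda^3+130\lambda^2-81\lambda-96$ is positive at $5/4$ and increasing from there on. ∎
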